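# When the Estimate Leaves Its Confidence Sequence: False Alarms for Multinomial Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindon and Malek (2022) diagnose non-stationarity in count experiments by two symptoms: the running intersection of their level-$u$ confidence sequence becomes empty, and the maximum likelihood estimate leaves it. Under stationarity the first has probability at most $u$. We determine how far this guarantee extends to the second, for positive cell probabilities and Dirichlet priors whose parameters are all at least one. For fixed probabilities and prior, the exit probability is asymptotically twice the miscoverage probability as $u\to0$. No such comparison holds uniformly. With the uniform prior and $d$ equally likely categories, the exit probability tends to one as $d\to\infty$ for every fixed $u$. In the worst case over all dimensions, probability vectors and such priors of total mass at most $k$, the critical level is $u=(\log k)^{-1+o(1)}$ as $k\to\infty$. For fixed $d$ and a prior centred at the truth, it is $u=(\log k)^{-1/3+o(1)}$. The worst-case upper bound rests on a dimension-free maximal inequality for plug-in likelihood ratios.

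## 1 Introduction

Experiments with count outcomes are often monitored through a plot of a point estimate inside a shrinking band. When the band is the running intersection of a confidence sequence, the plot also serves as a model check. The band may vanish, or the estimate may move out of it, and either suggests that the parameter is changing.

The two symptoms have different status. A band that vanishes has excluded the true parameter, so its false alarm probability is controlled by the coverage guarantee. An estimate can leave a band that covers the truth forever. Exit always comes at least as early, so it is the symptom an experimenter sees first. We ask what guarantee it carries. Related work is reviewed in Appendix A.1.

### 1.1 Motivating Applications

#### 1.1.1 Conversion Experiments

Lindon and Malek (2022, Section 3.2) observe both symptoms in a signup experiment and conclude that conversion probabilities vary in time. Their conclusion is justified by the empty intersection. We show that acting on the exit alone asymptotically halves the delay after a late change, and that at small levels its false alarm probability is twice the miscoverage probability.

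#### 1.1.2 Monitoring Many Categories

Counts may be spread over many arms, error types or assignment buckets. The coverage guarantee does not depend on how many there are. We give an example in which false exits become almost certain as this number grows, and a bound that matches the example in the exponent of the critical level.

#### 1.1.3 Sample Ratio Checks

When only small departures from a planned allocation $\theta_0$ are expected, Lindon and Malek suggest the prior $\mathrm{Dirichlet}(k\theta_0)$. We show that when the plan is correct, large $k$ causes false exits even with two arms, and we find the critical level.

## 2 A Sequential Stationarity Check

Let $x_1,x_2,\dots$ be independent $\mathrm{Multinomial}(1,\theta)$ observations on $d\ge2$ categories, with counts $S_n$ and estimate $\hat\theta_n=S_n/n$. The prior is $\mathrm{Dirichlet}(\alpha)$, with total mass $k=\sum_i\alpha_i$. **Throughout, $\theta_i>0$ and $\alpha_i\ge1$ for all $i$.** Write $\eta^{s}=\prod_i\eta_i^{s_i}$, with $0^0=1$. The posterior odds, the confidence sets and their running intersection are

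$$
O_m(\eta)=\frac{\mathrm{Beta}(\alpha+S_m)}{\mathrm{Beta}(\alpha)\,\eta^{S_m}},\qquad
C_m(u)=\{\eta:O_m(\eta)<1/u\},\qquad I_n(u)=\bigcap_{m\le n}C_m(u).
$$

We compare the events

$$
\mathsf{Miss}(u)=\{\exists n:\theta\notin I_n(u)\},\qquad
\mathsf{Exit}(u)=\{\exists n:\hat\theta_n\notin I_n(u)\}.
$$

Lindon and Malek prove $\mathbb P(\mathsf{Miss}(u))\le u$. They also reduce Bernoulli and Poisson processes with a common multiplicative time effect to this model, so our results apply to those processes when they produce infinitely many events.

For $d=2$, exit means that the estimated proportion leaves its interval. For general $d$, once all counts are positive and apart from boundary ties, it means that some estimated contrast leaves the simultaneous intervals of their Corollary 3.2. This is because their set of log-parameters is convex. Leaving the coordinate intervals of their Corollary 2.5 is a smaller event. Our upper bounds cover it, but for $d>2$ our lower bounds do not.

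We first record the benefit of acting on an exit. On vectors with sum zero, let $\langle v,w\rangle=\sum_iv_iw_i/\theta_i$, with norm $\|\cdot\|$.

**Proposition 2.1.** *Fix $d,\alpha,u$ and $\theta'\ne\theta$. Take independent i.i.d. streams with parameters $\theta$ and $\theta'$, and observe $\nu$ terms of the first followed by the second. Put $h_\nu=\sqrt{(d-1)\nu\log\nu}/\|\theta'-\theta\|$. Almost surely on the event that the first stream has $\sup_{m\le n}O_m(\hat\theta_n)<1/u$, as $\nu\to\infty$, the first exit occurs at time $\nu+(1+o(1))h_\nu$ and the intersection becomes empty at time $\nu+(2+o(1))h_\nu$.*

The proof is in Appendix A.2. The analysis of false alarms has three steps. Step 1 separates the martingale from the effect of plugging in the estimate. Step 2 bounds that effect in every dimension. Step 3 finds its limiting law at times when the martingale is large.

For Step 1, put $z=\log(1/u)$ and

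$$
\ell_m=\log O_m(\theta),\qquad W_{m,n}=\frac{\theta^{S_m}}{\hat\theta_n^{S_m}},\qquad
B_m=\sup_{n\ge m}\log W_{m,n},\qquad Z=\sup_m(\ell_m+B_m).
$$

Then $\log O_m(\hat\theta_n)=\ell_m+\log W_{m,n}$, and so

$$
\{Z>z\}\subseteq\mathsf{Exit}(u)\subseteq\{Z\ge z\}.\tag{1}
$$

The variable $B_m$ measures how much worse than the truth a later estimate can fit the first $m$ observations. It does not involve the prior. It is nonnegative almost surely because $\hat\theta_n\to\theta$. Step 2 is the following inequality.

**Theorem 2.2.** *For each $p\in(0,1)$ there is a constant $A_p$, depending on $p$ alone, such that for all $d$, $\theta$, $M\ge1$ and $y$,*

$$
\mathbb P\Big(\max_{M\le m\le2M}B_m\ge y\Big)\le A_pe^{-py}.
$$

The proof is in Appendix A.4. The construction in Appendix A.7 shows that no $p>1$ is possible.

For Step 3, fix the parameters and let $u\to0$. When the martingale is near its threshold, $B_m$ is asymptotically an independent exponential variable $B$ with rate two. Since $\mathbb Ee^B=2$, the crossing probability doubles.

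**Theorem 2.3.** *Fix $d,\theta,\alpha$. There is $\kappa\in(0,1]$ such that*

$$
\lim_{u\to0}\frac{\mathbb P(\mathsf{Miss}(u))}{u}=\kappa,\qquad
\lim_{u\to0}\frac{\mathbb P(\mathsf{Exit}(u))}{u}=2\kappa .
$$

*If $\theta=(1/2,1/2)$, then $2\kappa\ge1/\log2>1.44$. If $\alpha=k\theta$ with $\theta$ fixed, then $\kappa\to1$ as $k\to\infty$.*

The proof is in Appendix A.5. Thus exit exceeds the nominal level for all small $u$, even for a fair coin with the uniform prior.

## 3 Many Categories

Theorem 2.3 is pointwise in the parameters. Calibrating an alarm requires a bound that holds for every $\theta$.

**Theorem 3.1.** *For each $p\in(0,1)$ there is a constant $A_p$, depending on $p$ alone, such that for all $d,\theta,\alpha$ and $u\in(0,1)$,*

$$
\mathbb P(\mathsf{Exit}(u))\le A_p\sqrt{u^p\log k}.
$$

The proof is in Appendix A.6. For the uniform prior $k=d$, so adding $p^{-1}\log\log d$ to the threshold $z$ removes the dependence on dimension.

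### 3.1 Example

A correction of this size is necessary.

**Theorem 3.2.** *Let $\alpha_i=1$ and $\theta_i=1/d$ for all $i$. If $d\to\infty$ and $u\ge(\log\log d)/\log d$, then $\mathbb P(\mathsf{Exit}(u))\to1$. In particular, this holds for every fixed $u$.*

The proof is in Appendix A.7. The early observations fall in distinct categories, whose later frequencies fluctuate almost independently. Each scale of $m$ therefore gives a new chance of exit. The intersection still covers $\theta$ forever with probability at least $1-u$.

The two theorems together give the critical level.

**Corollary 3.3.** *Let $F(u,k)$ be the supremum of $\mathbb P(\mathsf{Exit}(u))$ over all $d$, $\theta$ and $\alpha$ with $\alpha_i\ge1$ and $\sum_i\alpha_i\le k$. As $k\to\infty$,*

$$
F\big((\log k)^{-\beta},k\big)\to\begin{cases}1,&0<\beta<1,\\0,&\beta>1.\end{cases}
$$

## 4 Concentrated Priors

A prior concentrated at the truth keeps $O_m(\theta)$ near one over many scales of $m$. This causes false exits in fixed dimension too, but with a different exponent.

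**Theorem 4.1.** *Fix $d$ and $\theta$. Let $\alpha=k\theta$ and $u=(\log k)^{-\beta}$. As $k\to\infty$,*

$$
\mathbb P(\mathsf{Exit}(u))\to\begin{cases}1,&0<\beta<1/3,\\0,&\beta>1/3.\end{cases}
$$

The proof is in Appendix A.8. The extremal exits compare the set at time $m$ with the estimate at time $3m$.

## 5 Conclusion

The exit of the estimate is a faster diagnostic than the empty intersection, but it does not inherit the same guarantee. For fixed parameters and small levels, its false alarm probability is twice the miscoverage probability. For uniform control over priors of mass at most $k$ with parameters at least one, the log threshold must grow by $(1+o(1))\log\log k$, and this is enough.

Our uniform bound identifies that threshold but not the exact false alarm probability beyond it. We do not know whether the square root in Theorem 3.1 can be removed, and we have not computed its constant.

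## A Appendix

### A.1 Review of Related Work

Running intersections are a standard way to tighten confidence sequences (Howard et al., 2021; Turner and Grünwald, 2022). Shekhar and Ramdas (2023) use empty intersections to detect changes, with false alarms controlled through coverage. Chu et al. (1996), Siegmund and Venkatraman (1995) and Maillard (2019) compare estimates from different periods, using boundaries designed for that purpose. Dedicated detectors can react to late changes much faster than either symptom studied here. Cumming and Maillardet (2006) ask whether a fixed-sample interval captures a replication mean. We know of no earlier analysis of $\mathsf{Exit}(u)$, in which the boundary is inherited from a confidence sequence and both time indices are unrestricted.

Several of our tools have precedents. Manole and Ramdas (2023) treat convex functions of empirical measures as reverse submartingales. The process in Lemma A.1 is related to the without-replacement likelihood ratios of Waudby-Smith and Ramdas (2020) and to the reverse supermartingale of Barber and Candès (2015). The constant $\kappa$ is the classical overshoot correction of Lai and Siegmund (1977). That one-parameter maximal inequalities can fail with two time indices goes back to Cairoli (1970).

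Below, $A$ and $c$ are positive constants that may change between lines. They are absolute unless subscripted, except that they may depend on the fixed parameters in A.2, A.5 and A.8.

### A.2 Proof of Proposition 2.1 (Detection Delays)

Put $r=(d-1)/2$. We have

$$
O_m(\eta)=e^{m\,\mathrm{KL}(\hat\theta_m\|\eta)}\int e^{-m\,\mathrm{KL}(\hat\theta_m\|q)}\,\mathrm{Dir}_\alpha(dq).\tag{2}
$$

The integral is at most $\min(1,Am^{-r})$, by Pinsker's inequality and boundedness of the prior density. If $\hat\theta_m$ converges to an interior point, Stirling's formula shows that $m^r$ times the integral has a positive limit.

So when $\hat\theta_m\to\theta$, the set $C_m(u)$ lies between balls about $\hat\theta_m$ of radii $(1\pm o(1))w_m$, where $w_m^2=(d-1)\log m/m$. For the first stream, $\hat\theta_m-\theta=o(w_m)$ by the law of the iterated logarithm. On the stated event there is no exit up to time $\nu$, and $\theta$ is interior to every $C_m(u)$ of that stream. Hence $I_\nu(u)$ lies between balls about $\theta$ of radii $(1\pm o(1))w_\nu$.

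Centre at $\theta$, divide by $w_\nu$, and let $e=(\theta'-\theta)/\|\theta'-\theta\|$. Uniformly for $n=\nu+th_\nu$ with $0\le t\le3$, the estimate converges to $te$ and $C_n(u)$ converges to the unit ball about $te$. The point $te$ is interior to all earlier balls if $t<1$ and is outside the first if $t>1$. The balls share the interior point $te/2$ if $t<2$, and the first and last are disjoint if $t>2$. ∎

### A.3 Two Lemmas on Plug-in Ratios

We use three standard facts.

1. Sample means are reverse martingales. For a reverse submartingale $(X_m)_{m\ge a}$ and a nonnegative nondecreasing convex $\phi$, Doob's inequality gives $\mathbb P(\exists m:X_m\ge y)\le\mathbb E\phi(X_a)/\phi(y)$.
2. A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).
3. Multinomial and multivariate hypergeometric vectors are negatively associated (Joag-Dev and Proschan, 1983). So for nonnegative functions of distinct coordinates, all monotone in the same direction, the mean of the product is at most the product of the means.

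Fix $m$. For $j\ge1$ write $n=m+j$, $\pi=m/n$, $s=S_m$, $S=S_n$ and $T=T_j=S-s$. Let $D_n$ be the number of categories seen by time $n$, and let $\bar D_n=\mathbb ED_n\ge1$. Define

$$
\tau=\sum_{i:S_i>0}\tau_i,\qquad\tau_i=\frac{(s_i-\pi S_i)^2}{S_i},\qquad
g_j(t)=\sum_{i:s_i>0}s_i\log\frac{\theta_i(j+tm)}{T_i+ts_i}\quad(t>0).
$$

Then $g_j(1)=\log W_{m,n}$, and differentiation gives

$$
-g_j'(t)=\frac{n^2}{(j+tm)^2}\sum_{i:S_i>0}\frac{(s_i-\pi S_i)^2}{T_i+ts_i}.\tag{3}
$$

So $g_j$ is nonincreasing and convex, $g_j'(1)=-\tau$, and $-g_j'(t)\le8\tau$ on $[1/2,1]$.

**Lemma A.1.** *For all $y$ and $j_0>0$,*

$$
\mathbb P(\exists j\ge j_0:\log W_{m,m+j}\ge y\mid s)\le e^{-y+mD_m/j_0},\tag{4}
$$

$$
\mathbb P(\exists j\ge m:\log W_{m,m+j}\ge y\mid s)\le A^de^{-3y/2}.\tag{5}
$$

*Proof.* Condition on $s$. For $p>0$ put

$$
Y_j(p)=\theta^{ps}\,\frac{\Gamma(j+pm+1)}{j!}\prod_i\frac{T_i!}{\Gamma(T_i+ps_i+1)}.
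$$

Given $T_j,T_{j+1},\dots$, the last of the $j$ observations has type $i$ with probability $T_i/j$. Removing it multiplies $Y_j(p)$ by $j(T_i+ps_i)/\{T_i(j+pm)\}$. This factor has mean at most one, so $Y_j(p)$ is a reverse supermartingale. It tends to one almost surely as $j\to\infty$. Ville's inequality, run backwards from $J$, gives

$$
\mathbb P\Big(\max_{j\le J}Y_j(p)\ge\lambda\Bigm|s\Big)\le\mathbb E[\min(1,Y_J(p)/\lambda)\mid s].
$$

Letting $J\to\infty$ gives $\mathbb P(\exists j:Y_j(p)\ge\lambda\mid s)\le1/\lambda$.

For (4), let $\varphi(t)=-\int_0^t\log(1-v)\,dv$, which is convex. Comparing sums with integrals and then applying Jensen's inequality,

$$
\begin{aligned}
\log\frac{W_{m,n}}{Y_j(1)}&=\sum_{l=0}^{m-1}\varphi'(l/n)-\sum_i\sum_{l=0}^{s_i-1}\varphi'(l/S_i)
\le n\varphi(\pi)-\sum_{i:S_i>0}S_i\,\varphi\Big(\frac{(s_i-1)_+}{S_i}\Big)\\
&\le n\varphi(\pi)-n\varphi\Big(\frac{m-D_m}{n}\Big)\le D_m\varphi'(\pi)\le\frac{mD_m}{j}.
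\end{aligned}
$$

For (5), differentiate $\log Y_j(p)$ in $p$ and use the digamma bounds $\log v\le\psi(v+1)\le\log(v+1)$. This gives

$$
\log Y_j(3/2)\ge\int_0^{3/2}g_j(t)\,dt-\sum_ie_i,\qquad e_i=\int_0^{3s_i/2}\log\Big(1+\frac1{T_i+v}\Big)dv.
$$

By the tangent bound at $t=1$, the first integral is at least $\frac32\log W_{m,n}+\frac38\tau$. If $T_i\ge s_i/3$, then $e_i\le9/2$. Otherwise $s_i/S_i>3/4$ while $\pi\le1/2$, so $\tau_i\ge s_i/16$. In that case $e_i\le2\sqrt{3s_i/2}\le\frac38\tau_i+A$. Hence $W_{m,n}^{3/2}\le A^dY_j(3/2)$. ∎

**Lemma A.2.** *With $W=W_{m,n}$ and $\Delta=\pi\bar D_n$,*

$$
\mathbb EW\le1,\qquad\mathbb EW^{1/2}\le Ae^{-c\Delta},\qquad\mathbb Ee^{\tau/2}\le e^{A\Delta},\qquad\mathbb E\tau\le(1-\pi)\Delta.
$$

*Proof.* Given $S$, the first $m$ observations are drawn without replacement. Fact 2 gives $\mathbb E[W\mid S]\le1$. With $\mu_i=n\theta_i$, it also gives

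$$
\mathbb E[W^{1/2}\mid S]\le\Big(\sum_i\sqrt{\theta_iS_i/n}\Big)^m\le\prod_i\exp\Big\{-\frac\pi2\big(\sqrt{S_i}-\sqrt{\mu_i}\big)_+^2\Big\}.
$$

For every $i$ with $\theta_i\le1/2$, we claim that $\mathbb P(\sqrt{S_i}\ge\sqrt{\mu_i}+c)\ge c\,\mathbb P(S_i\ge1)$. If $\mu_i\le1/2$, the event $S_i\ge1$ suffices. Otherwise $S_i$ has variance $\sigma^2\ge\mu_i/2$ and kurtosis at most $7$. Hölder's inequality then gives $\mathbb E(S_i-\mu_i)_+\ge\sigma/(2\sqrt7)$, and the Paley–Zygmund inequality proves the claim. So each factor above, with at most one exception, has mean at most $1-c\pi\mathbb P(S_i\ge1)$. Fact 3 gives the second bound.

Given $S$, fact 2 also shows that $s_i$ is dominated in convex order by $\mathrm{Binomial}(S_i,\pi)$. This gives the fourth bound.

For the third, let $G$ be an independent standard normal variable and $\lambda=G\sqrt{2/S_i}$, so that $e^{\tau_i}=\mathbb E_Ge^{\lambda(s_i-\pi S_i)}$. The log moment generating function $\Psi$ of the centred binomial satisfies

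$$
0\le\Psi(\lambda)\le\min\{S_i\lambda^2/8,\ S_i\pi(e^\lambda-1-\lambda)\}\le\min\{G^2/4,\ \pi G^2e^{\sqrt2|G|}\}.
$$

Since $e^\Psi\le1+\Psi e^\Psi$, we get $\mathbb E[e^{\tau_i}\mid S]\le1+A\pi$. Split $\tau$ into the contributions of positive and of negative deviations, and apply Cauchy–Schwarz and fact 3. This gives $\mathbb E[e^{\tau/2}\mid S]\le(1+A\pi)^{D_n}$. By fact 3 again, the mean of the right side is at most $e^{A\Delta}$. ∎

### A.4 Proof of Theorem 2.2 (Dimension-Free Maximal Inequality)

Fix $\delta\in(0,1/4)$. We first show that for every $m$ and $y\ge1$,

$$
\mathbb P(B_m>y)\le A_\delta e^{-(1-3\delta)y}.\tag{6}
$$

The index $j=0$ can be ignored because $W_{m,m}\le1$. By (4) and fact 3, the indices $j\ge m\bar D_m$ contribute at most $e^{-y}\mathbb Ee^{D_m/\bar D_m}\le e^{e-1}e^{-y}$.

Let $\gamma=1-c_1\delta$, where $c_1\le1/16$ is a small absolute constant. Cover the remaining indices by cells $[a,a/\gamma]$, starting at $a=1$ and taking $\lfloor a/\gamma\rfloor+1$ as the next starting point. The starting points grow at least geometrically. Within a cell, monotonicity of $g_j$ gives

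$$
\log W_{m,m+j}\le f_j:=g_j(\gamma j/a)=\sum_{i:s_i>0}s_i\log\frac{\theta_i(1+\gamma m/a)}{T_{j,i}/j+\gamma s_i/a}.
$$

Given $s$, this is a fixed convex function of $T_j/j$, so $f_j$ is a reverse submartingale.

Evaluate $W,\tau,\pi,\Delta$ at $j=a$. By (3), $f_a\le\log W+8(1-\gamma)\tau$. For small $c_1$, Hölder's inequality and Lemma A.2 give

$$
\mathbb Ee^{(1-2\delta)f_a}\le(\mathbb EW)^{1-3\delta}(\mathbb EW^{1/2})^{2\delta}(\mathbb Ee^{\tau/2})^{16(1-\gamma)}\le Ae^{-c\delta\Delta}.
$$

So the probability $P_a$ that $f_j\ge y$ somewhere in the cell satisfies

$$
P_a\le Ae^{-c\delta\Delta}e^{-(1-2\delta)y}.\tag{7}
$$

If $m<a\le m\bar D_m$, then $\Delta\ge m\bar D_m/(2a)$. The factors $e^{-c\delta\Delta}$ therefore sum to at most $A_\delta$ over these cells.

If $a\le m$, then $\log W\le m\,\mathrm{KL}(\hat\theta_m\|\hat\theta_n)\le\tau/\pi\le2\tau$, by the chi-square bound on relative entropy. Thus $f_a\le3\tau$, and Doob's inequality gives $P_a\le3\mathbb E\tau\le3\Delta a/m$. The geometric mean of this bound and (7), with weights $\delta$ and $1-\delta$, gives

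$$
P_a\le A_\delta(a/m)^\delta e^{-(1-3\delta)y}.
$$

These bounds are also summable, which proves (6).

Now let $m$ vary. We have

$$
B_m/m=\sup_{n\ge m}\sum_i\hat\theta_{m,i}\log(\theta_i/\hat\theta_{n,i}).
$$

This is a supremum of linear functions of $\hat\theta_m$ whose coefficients are determined by $S_m,S_{m+1},\dots$. The index set grows as $m$ decreases. Hence $B_m/m$ is a reverse submartingale. Doob's inequality on $[a,(1+\delta)a]$ and (6) give

$$
\mathbb P\Big(\max_{a\le m\le(1+\delta)a}B_m\ge y\Big)\le\mathbb E\Big(B_a-\frac y{1+\delta}+1\Big)_+\le A_\delta\exp\Big(-\frac{1-3\delta}{1+\delta}\,y\Big).
$$

At most $A_\delta$ such intervals cover $[M,2M]$. Taking $\delta$ small finishes the proof. ∎

### A.5 Proof of Theorem 2.3 (The Factor Two)

Two further lemmas are needed.

**Lemma A.3.** *Condition on the first $m$ observations, along any sequence with $m\to\infty$ and $\hat\theta_m\to q$, where $q\ne\theta$ is interior. Then $B_m$ converges in law to an exponential variable with rate two. For each fixed $h$, $\max_{m-h\le m'\le m}|B_{m'}-B_m|\to0$ in probability.*

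*Proof.* Let $\Phi(v,\eta)=\sum_iv_i\log(\theta_i/\eta_i)$, so that $\log W_{m',n}=m'\Phi(\hat\theta_{m'},\hat\theta_n)$. This function is convex in $\eta$ and vanishes at $\eta=\theta$. Since $\Phi(q,q)<0$, it is negative when both arguments are within some distance $2b$ of $q$. With $\xi_j=T_j-j\theta$,

$$
\hat\theta_n=(1-\pi)\theta+\pi(\hat\theta_m+\xi_j/m).
$$

By Kolmogorov's inequality, with probability at least $1-A\varepsilon/b^2$ we have $\|\xi_j\|\le bm$ for all $j\le\varepsilon m^2$. For large $m$, convexity then gives $\log W_{m',n}<0$ whenever $m\le n\le m+\varepsilon m^2$. The same holds directly for $m'\le n<m$. These indices do not affect $B_{m'}\ge0$.

For $j>\varepsilon m^2$, the reverse Doob inequality gives $\sup_j\|\xi_j\|/j=O_P(1/m)$, and hence $\sup_j\|\hat\theta_n-\theta\|=O_P(1/m)$. Taylor expansion gives, uniformly in these $j$ and in $m'$,

$$
\log W_{m',n}=\frac mj\big(R_j-m\chi^2\big)+o_P(1),\qquad R_j=-\langle q-\theta,\xi_j\rangle,\quad\chi=\|q-\theta\|.
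$$

The walk $R_j$ is centred with step variance $\chi^2$. On the scale $j=tm^2\chi^2$, Donsker's theorem shows that the main term converges to $(\mathsf w(t)-1)/t$ on compact subsets of $(0,\infty)$, where $\mathsf w$ is Brownian motion. For $j\ge m^2/\varepsilon$ the main term is uniformly $O_P(\sqrt\varepsilon)$, again by the reverse Doob inequality. Let $\varepsilon\to0$ and use $\mathbb P(\exists t:\mathsf w(t)\ge1+yt)=e^{-2y}$ for $y>0$. ∎

**Lemma A.4.** *Let $E_H=\{\exists m:\ell_m<z-H,\ \ell_m+B_m>z\}$. Then*

$$
\lim_{H\to\infty}\limsup_{z\to\infty}e^z\,\mathbb P(E_H)=0.
$$

*Proof.* Let $K_m=m\,\mathrm{KL}(\hat\theta_m\|\theta)$ and fix a large $L$.

*Indices $n\le2m$.* For $1\le j\le m$, on the support of $\hat\theta_n$, write $\hat\theta_{m,i}=\hat\theta_{n,i}(1+v_i)$. Then $|v_i|\le1$ and $T_i/j=\hat\theta_{n,i}(1-mv_i/j)$. The convex function $\phi(v)=(1+v)\log(1+v)-v$ lies between $v^2/3$ and $v^2$ on $[-1,1]$. Hence $j\phi(-mv_i/j)\ge m\phi(-v_i)\ge m\phi(v_i)/3$. Since $\hat\theta_n$ maximizes the pooled likelihood,

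$$
\tfrac43m\,\mathrm{KL}(\hat\theta_m\|\hat\theta_n)\le m\,\mathrm{KL}(\hat\theta_m\|\hat\theta_n)+j\,\mathrm{KL}(T_j/j\|\hat\theta_n)\le K_m+j\,\mathrm{KL}(T_j/j\|\theta).
$$

The last two terms are independent, and $\mathrm{KL}(T_j/j\|\theta)$ is a reverse submartingale. Agrawal (2020) proves $\mathbb Ee^{\lambda K_m}\le(1-\lambda)^{-(d-1)}$ for all $m$ and $0\le\lambda<1$. Doob's inequality with exponent $27/32$, applied on cells $j\in[a,1.1a]$, gives

$$
\mathbb P\Big(\max_{m\le n\le2m}m\,\mathrm{KL}(\hat\theta_m\|\hat\theta_n)\ge y\Big)\le A\log(em)\,e^{-9y/8}.\tag{8}
$$

*Indices $m\le Lz$.* Suppose $\ell_m\ge y\ge z/5$. By (2), $\mathrm{KL}(\hat\theta_m\|\theta)\ge1/(5L)$ and $m\ge cz$. So for large $z$ the predictive distribution $(\alpha+S_m)/(k+m)$ is bounded away from $\theta$. The supermartingale $e^{\ell_m/2}$ then has expected decrement at least $c_Le^{y/2}$.

At the first passage of $\ell_m$ above $y$, the mean of $e^{\ell_m/2}$ restricted to that event is at most $e^{-y/2}$, by optional stopping. Summing the decrements gives

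$$
\sum_{m\le Lz}\mathbb P(\ell_m\ge y)\le A_Le^{-y}\qquad(y\ge z/5).\tag{9}
$$

By (2), (5) and (8), the contribution of $m\le Lz$ to $\mathbb P(E_H)$ is at most

$$
o(e^{-z})+A\sum_{m\le Lz}\mathbb E\big[e^{-3(z-\ell_m)/2};\ \ell_m<z-H\big].
$$

Terms with $\ell_m<z/4$ total at most $ALze^{-9z/8}$. Splitting the other values of $\ell_m$ into unit intervals and using (9) bounds the rest by $A_Le^{-z-H/2}$.

*Indices $m>Lz$.* Take a closed ball $\mathcal U$ about $\theta$ inside the open simplex, so that $\mathbb P(\hat\theta_m\notin\mathcal U)\le Ae^{-cm}$. With $r=(d-1)/2$, for large $m$,

$$
\mathbb P(K_m\ge y,\ \hat\theta_m\in\mathcal U)\le Ay^{r-1}e^{-y}\qquad(y\ge1).\tag{10}
$$

To see this, note that Stirling's formula bounds the mass at $q\in\mathcal U$ by $Am^{-r}e^{-m\,\mathrm{KL}(q\|\theta)}$. The exponent varies by $O(1)$ on a lattice cell, whose volume is of order $m^{-2r}$, so the sum may be bounded by an integral. The convex set $\{q:m\,\mathrm{KL}(q\|\theta)\le y\}$ has volume at most $A(y/m)^r$. Outside its dilation about $\theta$ by $t\ge1$, convexity gives $m\,\mathrm{KL}(q\|\theta)\ge ty$. The resulting bound is $Ay^r\int_1^\infty t^{2r-1}e^{-ty}dt$, which gives (10).

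Let $J_m=(K_m+B_m)/m=\sup_{n\ge m}\mathrm{KL}(\hat\theta_m\|\hat\theta_n)$. As in A.4, this is a reverse submartingale. Equations (5) and (8) give

$$
\mathbb P(mJ_m>y)\le A\,\mathbb E\min\{1,e^{-3(y-K_m)/2}\}+A\log(em)e^{-9y/8}.
$$

Integrating in $y$, and using (10) and $K_m\le Am$,

$$
\mathbb E(mJ_m-y)_+\le A\big(y^{r-1}e^{-y}+\log(em)e^{-9y/8}+me^{-cm}\big).
$$

For $m\in[M,2M]$, equation (2) shows that $\ell_m+B_m>z$ implies $mJ_m\ge y:=z+r\log M-A$. Split $[M,2M]$ into $\lceil y\rceil$ intervals of equal length. On one whose least integer is $a$, the event implies $aJ_m\ge y-1$. By Doob's inequality this has probability at most $\mathbb E(aJ_a-y+2)_+$. So the block contributes at most

$$
A\big(e^{-z}(y/M)^r+y\log(eM)e^{-9y/8}+yMe^{-cM}\big).
$$

Sum over $M=2^i\lceil Lz\rceil$, $i\ge0$. Since $y/M\le A(2^iL)^{-1/2}$, the sum is at most $AL^{-r/2}e^{-z}+o(e^{-z})$ for large $L$.

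Altogether, $\limsup_ze^z\mathbb P(E_H)\le A_Le^{-H/2}+AL^{-r/2}$. Let $H\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 2.3.* Let $\mathbb Q$ be the law under which $q\sim\mathrm{Dirichlet}(\alpha)$ and the data are i.i.d. with parameter $q$. Under $\mathbb Q$, $\ell_m\to\infty$ almost surely. If $\Omega_z$ is its overshoot at first passage above $z$, a change of measure gives $\mathbb P(\mathsf{Miss}(u))=u\,\mathbb E_{\mathbb Q}e^{-\Omega_z}$.

We apply the nonlinear renewal theorem (Lai and Siegmund, 1977; Woodroofe, 1982, Theorem 4.1). It concerns a nonarithmetic random walk with finite positive drift plus an adapted sequence $\epsilon_m$. This sequence must satisfy $\max_{l\le m}|\epsilon_l|/m\to0$ in probability, and $\max_{l\le\delta m}|\epsilon_{m+l}-\epsilon_m|\to0$ in probability as $\delta\to0$, uniformly in $m$. The overshoot then converges in law. The limiting density is proportional to the tail function of the walk's first ascending ladder height.

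Given $q$, $\ell_m$ is the walk with steps $\log(q_i/\theta_i)$ plus $\epsilon_m=\log O_m(q)$. The walk is nonarithmetic for almost every $q$. By (2), $\epsilon_m$ is a quadratic form in $(S_m-mq)/\sqrt m$, minus $r\log m$, plus an almost surely convergent term. Kolmogorov's inequality verifies the two conditions. Hence $\mathbb P(\mathsf{Miss}(u))/u$ has a limit $\kappa$.

The limiting density is nonincreasing and supported on $[0,b(q)]$, where $b(q)=\max_i\log(q_i/\theta_i)$. Therefore

$$
1\ge\kappa\ge\int\frac{1-e^{-b(q)}}{b(q)}\,\mathrm{Dir}_\alpha(dq)>0.
$$

For a fair coin $b(q)\le\log2$. For $\alpha=k\theta$, $b(q)\to0$ in probability as $k\to\infty$. This proves both claims about $\kappa$.

Now fix $H$, let $\sigma=\min\{m:\ell_m\ge z-H\}$, and work under $\mathbb P(\cdot\mid\sigma<\infty)$. Up to time $\sigma$, this law has bounded density with respect to $\mathbb Q$. So as $z\to\infty$, we have $\sigma\to\infty$, and $\hat\theta_\sigma$ is tight in the open simplex with $\theta$ removed.

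For fixed $h$, the conditional mean of $e^{(\ell_{\sigma+h}-\ell_\sigma)/2}$ is $\big(\sum_i(\hat\theta_{\sigma,i}\theta_i)^{1/2}\big)^h+o(1)$. The overshoot at $\sigma$ is at most $\max_i\log(1/\theta_i)$. By Ville's inequality, the probability that $\ell_m\ge z-H$ for some $m>\sigma+h$ therefore tends to zero as $z\to\infty$ and then $h\to\infty$.

Put $\ell^*=\sup_m\ell_m$ and $Z_H=\sup\{\ell_m+B_m:\ell_m\ge z-H\}$. The limit for $\mathsf{Miss}$ shows that $\ell^*-z+H$ converges in law to an exponential variable $\mathcal E_1$ with rate one. Lemma A.3, applied at time $\sigma+h$, shows that $Z_H-\ell^*$ converges jointly with it to an independent exponential variable $\mathcal E_2$ with rate two. Removing the conditioning,

$$
e^z\,\mathbb P(Z_H>z)\to\kappa e^H\,\mathbb P(\mathcal E_1+\mathcal E_2>H)=\kappa(2-e^{-H}).
$$

Since $\{Z_H>z\}\subseteq\{Z>z\}\subseteq\{Z_H>z\}\cup E_H$, Lemma A.4 gives $e^z\mathbb P(Z>z)\to2\kappa$. Shifting $z$ slightly gives the same limit for $\{Z\ge z\}$, and (1) completes the proof. ∎

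### A.6 Proof of Theorem 3.1 (Uniform False Alarm Bound)

We may assume $p\ge1/2$. For any $w>0$, the inequality $\ell_m+B_m\ge z$ requires $O_m(\theta)\ge w$ or $e^{B_m}\ge1/(uw)$. Apply Ville's inequality to $O_m(\theta)^p$ and Theorem 2.2 to $B_m$, and optimize over $w$. For integers $M,N\ge1$, this gives

$$
\mathbb P(\exists m\in[M,2^NM]:\ell_m+B_m\ge z)\le A_p\sqrt{Nu^p\,\mathbb EO_M(\theta)^p}.\tag{11}
$$

Taking $M=1$, the indices $m\le2k^4$ contribute at most $A_p\sqrt{u^p\log k}$.

For larger indices we show that $\mathbb EO_M(\theta)^p$ decays. Under the prior, the first coordinate has a $\mathrm{Beta}(a,b)$ density $f$ with $a,b\ge1$ and $a+b=k$. Integrating on each side of $t$ gives $1\ge f(t)\{t/a+(1-t)/b\}$, so $f\le k$. Each value of $S_{M,1}$ therefore has prior predictive probability at most $k/(M+1)$. Conditioning on $S_{M,1}$ and using Jensen's inequality,

$$
\mathbb EO_M(\theta)^{1/2}\le\sqrt{\frac k{M+1}}\sum_{l=0}^M\sqrt{\mathbb P(S_{M,1}=l)}\le Ak^{1/2}M^{-1/4}.
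$$

The last step is Cauchy–Schwarz with weights $1+(l-M\theta_1)^2/M$. Since $\mathbb EO_M(\theta)=1$, Hölder's inequality gives $\mathbb EO_M(\theta)^p\le AM^{-(1-p)/4}$ for $M\ge k^4$. Summing (11) with $N=1$ over powers of two,

$$
\mathbb P(\exists m\ge2k^4:\ell_m+B_m\ge z)\le A_pu^{p/2}.\tag{12}
$$

Adding the two contributions proves the theorem, since $k\ge2$. ∎

### A.7 Proof of Theorem 3.2 (Failure with Many Categories)

If $\alpha=k\theta$, each of the first $m$ multiplicative increments of $O_m(\theta)$ is at least $k/(k+m)$. Hence

$$
\ell_m\ge-m^2/k\ge-1\qquad(m\le\sqrt k).\tag{13}
$$

Here $k=d$. By monotonicity in $u$, we may take $u=(\log\log d)/\log d$, so that $z\sim\log\log d$.

Let $M=\lfloor d^{1/3}\rfloor$. With probability tending to one, the first $M$ observations are distinct. Condition on such a sequence. Attach the later observations to the points of an independent Poisson process of rate $d$, and let $n(v)$ be the total sample size at its time $v$. The later counts $N_t(v)$ of the categories of $x_t$, $t\le M$, are independent unit-rate Poisson processes. For $m\le M$,

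$$
\log W_{m,n(v)}=m\log\frac{n(v)}{dv}+\sum_{t\le m}\xi_t(v),\qquad\xi_t(v)=\log\frac v{1+N_t(v)}.\tag{14}
$$

Taylor expansion and Poisson tail bounds give, as $v\to\infty$,

$$
\mathbb E\xi_t(v)=-\frac1{2v}+O(v^{-3/2}),\qquad\mathrm{Var}\,\xi_t(v)=\frac1v+O(v^{-3/2}),\qquad\mathbb E|\xi_t(v)|^3=O(v^{-3/2}).
$$

Let $m_l=\lceil d^{1/6}\rceil\lceil z^2\rceil^l$, and let $L$ be the largest index with $m_L\le M$. Then $L\ge c\log d/\log z$. For $1\le l\le L$, put

$$
v_l=\frac{m_l-m_{l-1}}{2z},\qquad X_l=\sum_{m_{l-1}<t\le m_l}\xi_t(v_l).
$$

The $X_l$ are independent, with mean $-z+o(1)$ and variance $2z+o(1)$, uniformly in $l$. The Berry–Esseen error is $O(d^{-1/12})$, so $\mathbb P(X_l\ge z+4)\ge cu/\sqrt z$. Since $Lu/\sqrt z\to\infty$, some $l$ has $X_l\ge z+4$ with probability tending to one.

Choose the largest such $l$. The event that a given $l$ is chosen is independent of $(N_t)_{t\le m_{l-1}}$. The sum $\sum_{t\le m_{l-1}}\xi_t(v_l)$ has mean and variance $O(1/z)$, so it exceeds $-1$ with probability tending to one.

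By Chebyshev's inequality, $n(v_l)\ge dv_l(1-1/(2M))$ for all $l$, except with probability at most $\sum_l4M^2/(dv_l)\to0$. The first term of (14) is then at least $-1$.

Together with (13), these bounds give $\log O_{m_l}(\hat\theta_{n(v_l)})\ge z+1$ with probability tending to one. All counts are positive at that time except with probability at most $de^{-v_1}\to0$, so the exit is also an exit of some contrast. ∎

### A.8 Proof of Theorem 4.1 (The Exponent One Third)

Let $\zeta_n=S_n-n\theta$. Its steps have identity covariance for $\langle\cdot,\cdot\rangle$. The law of the iterated logarithm and Taylor expansion give, almost surely as $m\to\infty$ and uniformly in $n\ge m$,

$$
\log W_{m,n}=\frac{m\|\zeta_n\|^2}{2n^2}-\frac{\langle\zeta_m,\zeta_n\rangle}{n}+o(1).\tag{15}
$$

For $n>m$ put $U=\zeta_n/\sqrt n$ and $V=(\zeta_m-\pi\zeta_n)/\sqrt{m(1-\pi)}$. The pair $(U,V)$ is an orthogonal transformation of $\big(\zeta_m/\sqrt m,\ (\zeta_n-\zeta_m)/\sqrt{n-m}\big)$. Twice the main term of (15) equals

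$$
-\pi\|U\|^2-2\sqrt{\pi(1-\pi)}\,\langle U,V\rangle.
$$

The largest eigenvalue of this form is $(\sqrt{4\pi-3\pi^2}-\pi)/2$. It is at most $1/3$, with equality at $\pi=1/3$.

*Upper bound.* By Strassen's (1964) law, the linearly interpolated paths $t\mapsto\zeta_{tm}/\sqrt{2m\log\log m}$ on $[0,64]$ are almost surely relatively compact. Their limit points satisfy $f(0)=0$ and $\int\|f'\|^2\le1$. In particular $\|f(1)\|^2+\|f(t)-f(1)\|^2/(t-1)\le1$ for $t>1$.

The eigenvalue bound therefore makes (15) at most $(1/3+o(1))\log\log m$ for $n\le64m$. For $n>64m$, the ordinary law of the iterated logarithm bounds it by $(1/64+1/4+o(1))\log\log m$. Hence $\limsup_mB_m/\log\log m\le1/3$ almost surely.

The variables $B_m$ do not depend on $k$. By Ville's inequality, $\sup_m\ell_m$ is bounded above in probability, uniformly in $k$. So for $\beta>1/3$, the indices $m\le2k^4$ cause an exit with probability tending to zero. Equation (12) handles the other indices.

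*Lower bound.* Let $\lambda=\log\log k$. Fix a small $\varepsilon>0$ and a large integer $R$. Consider the values $m_l=R^l$ in $[k^{1/4},k^{1/2}]$, of which there are at least $c_R\log k$. For each, form $(U,V)$ at $(m,n)=(m_l,3m_l)$, after replacing the first $3m_{l-1}$ observations by fresh independent copies.

The resulting pairs are independent and have identity covariance. By Hoeffding's inequality and a union bound, with probability tending to one they all lie within $A\sqrt{\lambda/R}$ of the unmodified pairs.

Let $e$ be a unit eigenvector for the eigenvalue $1/3$. By the multivariate Berry–Esseen theorem, each modified pair falls in the unit ball about $\sqrt{2(1-\varepsilon)\lambda}\,e$ with probability at least

$$
(\log k)^{-1+\varepsilon+o(1)}-O(k^{-1/8}).
$$

So at least one does, with probability tending to one. For that index, (13) and (15) give

$$
\ell_{m_l}+\log W_{m_l,3m_l}\ge\Big(\frac{1-\varepsilon}3-\frac A{\sqrt R}-o(1)\Big)\lambda.
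$$

If $\beta<1/3$, this exceeds $z=\beta\lambda$ for small $\varepsilon$ and large $R$. ∎
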